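# Universal Approximation of Time-Frequency Shift Equivariant Maps by Fourier Transforms and One Pointwise Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\Lambda$ be any closed subgroup of $\mathbb R^{2d}$. We study neural networks on $L^2(\mathbb R^d)$ whose weights are linear combinations of time-frequency shifts from the adjoint group of $\Lambda$. Their only nonlinear operation is a fixed pointwise activation, applied in time, in frequency, or in one of two fixed chirp domains. We first classify the closed subspaces that are invariant under the activation in both time and frequency. Up to a time-frequency shift and a change of variables, they are all spanned by polynomial multiples of a Gaussian. We then prove that networks with eight channels approximate every continuous map that commutes with the shifts by $\Lambda$ and with constant phase factors. The only exception is $\Lambda=\mathbb R^{2d}$, where the weights are scalars and exactly one further symmetry, the reflection $t\mapsto -t$, is forced. In that case, the least possible number of domains is two for $d=1$ and four for every $d\ge2$.

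**Keywords:** neural networks; equivariance; time-frequency shifts; metaplectic operators; conditional expectations

**MSC:** 68T07; 41A65; 42B10; 94A12

## 1. Introduction

An equivariant neural network is built from layers that commute with a given group of symmetries. This reduces the number of weights, and it raises a basic question: do enough weights remain to approximate every equivariant map? The larger the group, the fewer linear maps commute with it, and the harder the question becomes.

The usual remedy is to let the hidden features be functions on the group, as in the group convolutional networks of Cohen and Welling [1]. Ravanbakhsh [2] proved universality with regular hidden representations for finite groups. Yarotsky [3] treated translations and planar Euclidean motions on $L^2$, and Kumagai and Sannai [4] and Sonoda et al. [5] treated group convolutions in infinite dimensions. Less is known for small hidden representations. Pacini et al. [6] described the limits of deep networks for finite permutation groups in terms of a separation relation. Van and Kien [7] realized the equivariant polynomial maps of finite Heisenberg groups by polynomial networks of unrestricted width and depth. Fourier and metaplectic neural operators are universal [8,9], but their multipliers do not commute with general time-frequency shifts.

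Our starting point is the work of Lee [10] on maps of $\mathbb C^N$ that commute with the time-frequency shifts from a subgroup $\Lambda$. Lee used networks whose channels are ordinary signals and whose weights lie in the linear commutant, which is spanned by the shifts from the adjoint group $\Lambda^\circ$. The universality theorem of [10] concerns the cyclic groups $\langle(1,s)\rangle$, whose shifts commute and are conjugate to translations by a chirp. For the full group of shifts, the commutant consists of scalars, and such a network merely acts sample by sample. We show that in continuous time this defect is cured, for every $\Lambda$, by letting the activation act in a few more domains. No window, pooling or lifting to phase space is needed.

Let $H=L^2(\mathbb R^d)$. For $z=(a,b)\in\mathbb R^{2d}$, put
$$\pi(z)f(t)=e^{2\pi i b\cdot t}f(t-a),\qquad Rf(t)=f(-t),\qquad \mathcal Ff(\xi)=\hat f(\xi)=\int f(t)e^{-2\pi i t\cdot\xi}\,dt .$$
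A function $\sigma:\mathbb C\to\mathbb C$ is *phase homogeneous* if $\sigma(c\zeta)=c\sigma(\zeta)$ whenever $|c|=1$. It is *admissible* if it is also Lipschitz, nonlinear, and of the form $a_0\zeta+O(|\zeta|^{1+\alpha})$ near $0$, for some $a_0\in\mathbb C$ and $\alpha>0$. The modReLU function $\max\{|\zeta|-1,0\}\,\zeta/|\zeta|$ (see [11]) is an example. Throughout, $\sigma$ is a fixed admissible function. For a metaplectic operator $U$, which we call a *domain*, we write $\sigma_U=U^{-1}\circ\sigma\circ U$.

Our first result describes the subspaces that can trap a network working in time and frequency. Let $\gamma(t)=e^{-\pi|t|^2}$.

**Theorem 1** (see Theorem 3 below). *A closed subspace $V\subset H$ is invariant under $\sigma$ and $\sigma_{\mathcal F}$ if and only if, up to a time-frequency shift and a linear change of variables, it is the closure of $W\gamma$, where $W$ is a linear space of polynomials that is closed under*
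$$p\mapsto\Delta p,\qquad p\mapsto|t|^2p,\qquad (p_1,p_2,p_3)\mapsto p_1\overline{p_2}\,p_3. \tag{1}$$

We then turn to approximation. Let $\mathcal F_Qf=\mathcal F(e^{\pi i t\cdot Qt}f)$, and consider the $d\times d$ matrices $Q_1=(\delta_{j+k,d+1})$ and $Q_2=(\delta_{j+k,d+2})$. We use the sets of domains
$$\mathcal D_2=\{I,\mathcal F\},\qquad \mathcal D_4=\{I,\mathcal F,\mathcal F_{Q_1},\mathcal F_{Q_2}\}.$$
A *$(\Lambda,\mathcal D)$-network of width $w$* is a composition $H^m\to H^w\to\dots\to H^w\to H$ of two kinds of layers:

- matrices with entries in $\operatorname{span}\{\pi(z):z\in\Lambda^\circ\}$;
- activations $(f_1,f_2,\dots,f_w)\mapsto(\sigma_Uf_1,f_2,\dots,f_w)$ with $U\in\mathcal D$.

Every such network commutes with the group
$$G_\Lambda=\begin{cases}\{c\pi(z):|c|=1,\ z\in\Lambda\},&\Lambda\ne\mathbb R^{2d},\\ \{c\pi(z),\ c\pi(z)R:|c|=1,\ z\in\mathbb R^{2d}\},&\Lambda=\mathbb R^{2d},\end{cases}$$
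acting on each channel. This turns out to be the only constraint.

**Theorem 2** (see Theorem 5 below). *Let $\Lambda$ be a closed subgroup of $\mathbb R^{2d}$. A map $F:H^m\to H$ can be approximated uniformly on compact sets by $(\Lambda,\mathcal D_4)$-networks of width $m+7$ if and only if it is continuous and $G_\Lambda$-equivariant. If $d=1$ or $\Lambda$ is discrete, then $\mathcal D_2$ suffices. For $\Lambda=\mathbb R^{2d}$, no single domain suffices when $d=1$, and no three domains suffice when $d\ge2$.*

In particular, the Fourier transform, modReLU and $8\times8$ scalar matrices generate every continuous map on $L^2(\mathbb R)$ that commutes with translations, modulations and time reversal. The same statement on a fixed $\mathbb C^N$ is false (Remark 3). Nevertheless, the weights given by Theorem 2 define exactly equivariant networks on every $\mathbb C^N$, and these are accurate for all large $N$ (Corollary 1).

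### Organization of the Paper

Section 2 shows that the projection onto a subspace as in Theorem 1 is a twisted conditional expectation in both time and frequency. Using entire functions, we prove that this conditional expectation preserves polynomials, which leads to Theorem 1. Section 3 reduces approximation to a question about pairs of inputs, answers that question, and bounds the width. This proves Theorem 2. Section 4 lists open problems, and Appendix A contains the linear algebra.

## 2. Subspaces That Are Stable in Time and Frequency

### 2.1. Time-Frequency Shifts and Metaplectic Operators

With $[(a,b),(a',b')]=b\cdot a'-a\cdot b'$, we have $\pi(z)\pi(z')=e^{2\pi i[z,z']}\pi(z')\pi(z)$. The shifts act irreducibly on $H$. The adjoint group of a closed subgroup $\Lambda$ is
$$\Lambda^\circ=\{z:[z,\lambda]\in\mathbb Z\text{ for all }\lambda\in\Lambda\},$$
and $\Lambda^{\circ\circ}=\Lambda$. We use the following facts from Chapter 4 of [12].

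**(M1)** Every symplectic matrix $\mathsf S$ has a unitary *metaplectic operator* $U$, unique up to a constant, such that $U\pi(z)U^{-1}$ is a multiple of $\pi(\mathsf Sz)$ for all $z$. It commutes with $R$ and is an automorphism of the Schwartz space $\mathcal S$. The operators $\mathcal F_Q$ are metaplectic.

**(M2)** The real polynomials $p(t,\xi)$ of degree at most two form a Lie algebra under $\{p,q\}=\nabla_tp\cdot\nabla_\xi q-\nabla_\xi p\cdot\nabla_tq$. The groups $e^{isp^w}$ generated by their Weyl quantizations are the one-parameter subgroups in a unitary representation of a Lie group with this Lie algebra.

**(M3)** The operators $e^{ip^w}$, with $p$ a quadratic form, act irreducibly and inequivalently on the spaces $H^+$ and $H^-$ of even and odd functions.

A Lipschitz phase homogeneous function $\tau$ commutes with $R$ and with all $c\pi(z)$, $|c|=1$. By (M1), so does $\tau_U=U^{-1}\circ\tau\circ U$. This gives the $G_\Lambda$-equivariance of networks.

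### 2.2. Stable Subspaces

We begin with a standard convexity argument.

**Lemma 1.** *Let $K$ be a compact metric space, $\mathcal N\subset C(K,H)$ a linear subspace, and $F\in C(K,H)$. If $F$ lies in the closure of $\mathcal N$ in $L^2(\mu;H)$ for every Borel probability measure $\mu$, then it lies in the uniform closure.*

**Proof.** Suppose that $\max_K\|F-f\|^2\ge\delta>0$ for all $f\in\mathcal N$. The functions in $C(K,\mathbb R)$ that dominate some $\|F-f\|^2$ form a convex set. It is disjoint from the open convex set $\{\varphi:\max\varphi<\delta\}$. A separating measure is bounded above on the latter set, so it is positive. After normalization, it satisfies $\int\|F-f\|^2d\mu\ge\delta$ for all $f\in\mathcal N$. $\square$

**Lemma 2.** *Let $X$ be a $\sigma$-finite measure space, $f\in L^2(X)$, and $\beta$ a bounded Borel function on $[0,\infty)$. Then $\beta(|f|)f$ lies in the closed span of $f$ and the functions $\sigma(sf)$, $s>0$. Consequently, every Lipschitz phase homogeneous $\tau$ is approximated, uniformly on compact subsets of $H$, by finite sums $f\mapsto c_0f+\sum_jc_j\sigma(s_jf)$.*

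**Proof.** Write $\sigma(\zeta)=(a_0+b(\log|\zeta|))\zeta$. The function $b$ is bounded, continuous, nonzero, and $O(e^{\alpha y})$ as $y\to-\infty$. Thus the distribution $\hat b$ is the boundary value of a nonzero holomorphic function of size $O(1/|\operatorname{Im}\xi|)$ on a strip below the real axis. By uniqueness of boundary values ([13], Theorem 3.1.15), $\operatorname{supp}\hat b=\mathbb R$.

Let $g$ be orthogonal to $f$ and to all $\sigma(sf)$. Let $\nu$ be the image of the finite measure $f\bar g\,dx$ on $\{f\ne0\}$ under $-\log|f|$. Then $b*\nu=0$. Wiener's theorem ([14], Theorem 9.3), applied to the convolution of $\nu$ with a Gaussian, shows that $\hat\nu$ vanishes on $\operatorname{supp}\hat b$. Hence $\nu=0$, and $g\perp\beta(|f|)f$.

For the last assertion, apply this to $f(x,t)=x(t)$ on $K\times\mathbb R^d$ and use Lemma 1. $\square$

**Definition 1.** A closed subspace $V\subset L^2(X)$ is *stable* if $\beta(|f|)f\in V$ for all $f\in V$ and all bounded Borel $\beta$. We write $\Sigma(V)$ for the $\sigma$-algebra of measurable sets $Y$ with $1_YV\subset V$.

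By Lemma 2, stability is equivalent to $\sigma(V)\subset V$. By the spectral theorem, a real function $q$ is $\Sigma(V)$-measurable exactly when all $e^{isq}$ preserve $V$. The next lemma is a version of the classical description of contractive projections by Douglas and Andô [15,16].

**Lemma 3.** *Let $V$ be stable, with orthogonal projection $P$.*

(i) *If $f,g\in V$, then $f\bar g$ is $\Sigma(V)$-measurable.*

(ii) *If $u\in V$ is nonzero almost everywhere and $\theta=u/|u|$, then $Ph=\theta\,\mathbb E(\bar\theta h)$, where $\mathbb E$ is the conditional expectation onto $\Sigma(V)$.*

**Proof.** We use the polarization identity
$$f\bar gh=\frac1{32}\sum_{c_1^4=c_2^4=1}c_1\bar c_2\,|f+c_1g+c_2h|^2(f+c_1g+c_2h). \tag{2}$$
It shows that $|f|^2h\in V$ for bounded $f,h\in V$. Every $f\in V$ is the limit of the bounded elements $1_{\{|f|\le k\}}f\in V$. Thus $|f|^2$ preserves $V$ when $f$ is bounded, and it is $\Sigma(V)$-measurable for every $f\in V$. Polarization gives (i).

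In (ii), the sets $\{|u|>1/k\}$ show that the measure is $\sigma$-finite on $\Sigma(V)$. By (i), $\bar\theta V\subset L^2(\Sigma(V))$. Conversely, if $h\in L^2(\Sigma(V))$, then $\theta h$ is the limit of the elements $1_{\{|h|\le k|u|\}}(h/|u|)u$ of $V$. Hence $V=\theta L^2(\Sigma(V))$. $\square$

**Definition 2.** Let $\Omega$ be a finite measure space, and let operators on $H$ act fiberwise on $L^2(\Omega;H)=L^2(\Omega\times\mathbb R^d)$. A closed subspace $V$ is *bi-stable* if both $V$ and $\mathcal FV$ are stable.

Since $\mathcal F^2=R$, the space $\mathcal FV$ is then bi-stable as well.

Thresholding produces smooth elements of such spaces. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $r>0$, put
$$\rho_r(\zeta)=\chi(|\zeta|/r)\zeta,\qquad \Phi_r=(\rho_r)_{\mathcal F}\circ\rho_r\circ(\rho_r)_{\mathcal F}.$$
The map $\Phi_r$ is Lipschitz and preserves every bi-stable space.

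**Lemma 4.** *The following hold on $H$.*

(i) *$\Phi_r\to I$ uniformly on compact sets as $r\to0$.*

(ii) *$\Phi_rf=0$ whenever $\|f\|\le r$.*

(iii) *$\mathcal F\Phi_rf\in C_c^\infty$ for all $f$, and $\Phi_r$ maps compact sets to bounded subsets of $\mathcal S$.*

**Proof.** The maps $\rho_r$ have a common Lipschitz constant, and $\rho_rf\to f$ for each $f$. This gives (i). For (ii), note that $\|(\rho_r)_{\mathcal F}f\|_\infty\le\|\rho_r\hat f\|_1\le\|f\|^2/r\le r$.

The function $\rho_rf$ vanishes outside a set of measure at most $\|f\|^2/r^2$, so $\rho_r:L^2\to L^1$ is continuous. If $K\subset H$ is compact, then $K_1=(\rho_r)_{\mathcal F}K$ is therefore compact in $C_0$ and in $H$. Hence $\rho_rK_1$ is compact in $L^1$, and its elements are supported in a common ball. Their Fourier transforms form a compact subset of $C_0$ and have uniformly bounded derivatives of each order. Applying $\rho_r$ gives a bounded subset of $C_c^\infty$, which proves (iii). $\square$

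**Lemma 5.** *Let $V\subset L^2(\Omega;H)$ be bi-stable, let $g\in V$, and let $Z=\{\omega:g_\omega\ne0\}$. Then $Z\times\mathbb R^d\in\Sigma(V)$.*

**Proof.** Let $Y=\{(\omega,t):g_\omega(t)\ne0\}\in\Sigma(V)$. For $Y'\in\Sigma(\mathcal FV)$, put $P_{Y'}=\mathcal F^{-1}1_{Y'}\mathcal F$. Let $V_1\subset V$ be the closed span of all spaces $P_{Y'}1_YV$. Its elements vanish for $\omega\notin Z$.

Suppose that $v\in V$ is orthogonal to $V_1$. Then $1_YP_{Y'}v$ lies in $V$ and is orthogonal to $V$, so it is zero. Take $Y'=\{\mathcal F\Phi_{1/k}v\ne0\}$, whose fibers are bounded by Lemma 4. For almost every $\omega\in Z$, the function $(P_{Y'}v)_\omega$ is band-limited and vanishes on a set of positive measure. It is therefore zero, so $\langle v_\omega,\Phi_{1/k}v_\omega\rangle=0$. Letting $k\to\infty$ gives $v_\omega=0$. Hence $1_{Z\times\mathbb R^d}V=V_1$. $\square$

### 2.3. Rigidity of Bi-Stable Subspaces

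In Propositions 1–3, $\Omega=\{1,\dots,n\}$, and $V\subset H^n$ is a bi-stable space whose $n$ coordinate projections are nonzero. By Lemma 4, there is $u\in V$ with $0\ne\hat u_\omega\in C_c^\infty$ for all $\omega$. Each $u_\omega$ is a nonzero real-analytic Schwartz function, so Lemma 3(ii) applies. We keep its notation $P$ and $\mathbb E$. Constants $C$ may change from line to line.

The first step is to show that $P$ only mixes points of comparable size. The idea of passing from separate to joint analyticity by a polynomial expansion goes back to Bernstein; see Siciak [17].

**Proposition 1.** *There is $C$ such that $1_{\{|t|\le r\}}\,P\,1_{\{|t|>C(1+r)\}}=0$ for all $r\ge0$.*

**Proof.** For $\delta>0$, the set $Y=\{|u|>\delta\}\in\Sigma(V)$ is open and is contained in $\{|t|\le r_0\}$ for some $r_0$. Let $e_{\omega'}$ be the indicator of $\{\omega'\}\times\mathbb R^d$. Since $P$ commutes with $1_Y$, the operator $1_YP\mathcal F^{-1}$ has the integral kernel
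$$E_{\omega\omega'}(t,\xi)=P\big(1_Ye_{\omega'}e^{2\pi i\xi\cdot(\cdot)}\big)_\omega(t)=\sum_\alpha\frac{(2\pi i\xi)^\alpha}{\alpha!}\,P\big(1_Ye_{\omega'}(\cdot)^\alpha\big)_\omega(t). \tag{3}$$
By Lemma 3(ii), $P$ does not increase the supremum norm. So $|E_{\omega\omega'}|\le1$, and the last factor in (3) is bounded by $r_0^{|\alpha|}$.

Letting $\delta\to0$, we see that $P\mathcal F^{-1}$ has a kernel bounded by $1$. For almost every $t$, this kernel agrees almost everywhere with an entire function of $\xi$. The adjoint of $P\mathcal F^{-1}$ is $P'\mathcal F$, where $P'$ is the projection onto $\mathcal FV$. All these statements therefore also hold with $t$ and $\xi$ exchanged, and with a set $Y'$ in place of $Y$.

Fix $\omega,\omega'$ and write $E=E_{\omega\omega'}$. For small $\delta$, choose cubes $I_1,I_2$ with $\{\omega\}\times I_1\subset Y$ and $\{\omega'\}\times I_2\subset Y'$. Expand $E$ on $I_1\times I_2$ in orthonormal tensor Legendre polynomials:
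$$E(t,\xi)=\sum_{\alpha,\beta}c_{\alpha\beta}\,p_\alpha(t)\,\tilde p_\beta(\xi). \tag{4}$$
On $I_1\times I_2$, the terms of degree at least $k$ in (3) sum to at most $C^{k+1}/k!$ in absolute value. The polynomial $\tilde p_\beta$ is orthogonal to all polynomials of degree less than $|\beta|$. Using this in both variables gives
$$|c_{\alpha\beta}|\le C^{k+1}/k!,\qquad k=\max\{|\alpha|,|\beta|\}.$$
We also have $|p_\alpha(t)|\le C^{|\alpha|+1}(1+|t|)^{|\alpha|}$ on $\mathbb C^d$, and likewise for $\tilde p_\beta$. At most $(k+1)^{2d}$ pairs $(\alpha,\beta)$ have a given $k$. Hence (4) converges on $\mathbb C^{2d}$ to an entire function $\tilde E$ with
$$|\tilde E(t,\xi)|\le C\exp\big(C(1+|t|)(1+|\xi|)\big). \tag{5}$$

Analyticity in $\xi$ gives $E=\tilde E$ almost everywhere on $I_1\times\mathbb R^d$. Analyticity in $t$ then gives the same on $\mathbb R^{2d}$.

For real $t$ with $|t|\le r$, the function $\tilde E(t,\cdot)$ is thus bounded on $\mathbb R^d$, and by (5) it has exponential type at most $C(1+r)$. By the Phragmén–Lindelöf and Paley–Wiener theorems, its Fourier transform is supported in a ball of radius $C(1+r)$ about the origin. If $h$ is a test function supported outside this ball, then
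$$(Ph)_\omega(t)=\sum_{\omega'}\int E_{\omega\omega'}(t,\xi)\,\hat h_{\omega'}(\xi)\,d\xi=0$$
for almost every $|t|\le r$. The claim follows by density. $\square$

Lytchak and Radeschi [18] showed that averaging over the leaves of a singular Riemannian foliation of a sphere preserves polynomials. We now obtain the same conclusion for $\mathbb E$, with no metric hypothesis.

**Proposition 2.** *If every component of $p$ is a polynomial of degree at most $\ell$, then the same holds for $\mathbb Ep$. Every component of $\mathbb E(|t|^2)$ has a positive definite quadratic part.*

**Proof.** Proposition 1 also holds for $\mathbb E=\bar\theta P\theta$. Since $\mathbb E$ is positive and $\mathbb E1=1$, the function $q=\mathbb Ep$ is well defined and satisfies $|q|\le C(1+|t|)^\ell$.

Let $\mathcal W$ consist of those $f\in V$ such that all $t^\alpha f$ are square integrable and $\hat f=0$ almost everywhere on $Y_0=\{\hat u=0\}$. We claim that $q\mathcal W\subset\mathcal W$. Let $f\in\mathcal W$. The derivatives of a smooth function vanish almost everywhere on its zero set, so $\mathcal F(pf)=0$ almost everywhere on $Y_0$. Since $Y_0\in\Sigma(\mathcal FV)$, this remains true for $\mathcal FP(pf)$. But $P(pf)=qf$, because $\bar\theta f$ is $\Sigma(V)$-measurable. Together with the growth bound on $q$, this proves the claim.

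Thus $q^ku\in\mathcal W$ for every $k$. Fix one component. All the functions $q^ku$ have their spectrum in one ball. They extend to entire functions $g_k$ with $|g_k(t+iy)|\le C_ke^{a|y|}$, where $a$ does not depend on $k$. For $t,y\in\mathbb R^d$, the function
$$\zeta\mapsto g_k(t+\zeta y)\,e^{ia|y|\zeta}\,(\zeta+i)^{-k\ell}$$
is bounded and holomorphic on the upper half-plane. On the real axis it is bounded by $C^k(1+|t|+|y|)^{k\ell}$. The maximum principle at $\zeta=i$ gives
$$|g_k(t+iy)|\le C^k(1+|t|+|y|)^{k\ell}e^{a|y|}.$$
By analytic continuation, $g_k=(g_1/g_0)^kg_0$ wherever $g_0\ne0$. Taking $k$-th roots and letting $k\to\infty$, we obtain $|g_1/g_0|\le C(1+|t|+|y|)^\ell$ there. By the Riemann extension theorem and Liouville's theorem, $q=g_1/g_0$ is a polynomial of degree at most $\ell$.

Finally, taking adjoints in Proposition 1 shows that $\mathbb E1_{\{|t|\le r\}}=0$ on $\{|t|>C(1+r)\}$. Hence $\mathbb E(|t|^2)\ge r^2$ on that set. A polynomial of degree at most two that tends to $+\infty$ at infinity has a positive definite quadratic part. $\square$

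Let $\mathfrak g(V)$ be the set of $n$-tuples $p$ of polynomials as in (M2) for which all the operators $\bigoplus_\omega e^{isp_\omega^w}$ preserve $V$. It is the Lie algebra of a closed subgroup, so it is a linear space closed under $\{\cdot,\cdot\}$. Operations on tuples are componentwise, and a single polynomial or matrix stands for the constant tuple.

**Proposition 3.** *After applying a suitable time-frequency shift to each component of $V$, there is a tuple $A$ of positive definite matrices such that*
$$t\cdot At,\quad \xi\cdot A^{-1}\xi,\quad t\cdot\xi\ \in\ \mathfrak g(V). \tag{6}$$

We call $V$ *centered* if (6) holds. The shifts do not affect invariance under any $\sigma_U$.

**Proof.** Apply Proposition 2 to $V$ and to $\mathcal FV$, complete the squares, and shift. Then $\mathfrak g(V)$ contains $q=t\cdot At+c$ and $q'=\xi\cdot B\xi+c'$, where $A,B$ are tuples of positive definite matrices and $c,c'$ are tuples of constants. Put $M=BA$. The matrices $AM^k$ and $M^kB$ are symmetric, and
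$$\{q,q'\}=4\,\xi\cdot Mt,\qquad \{q,\xi\cdot M^kt\}=2\,t\cdot AM^kt,\qquad \{t\cdot AM^kt,q'\}=4\,\xi\cdot M^{k+1}t.$$
So $\xi\cdot M^kt\in\mathfrak g(V)$ for all $k\ge1$. The matrix $\bigoplus_\omega M_\omega$ is invertible, so the Cayley–Hamilton theorem extends this to $k=0$ and $k=-1$. Finally, $\{q,\xi\cdot t\}=2\,t\cdot At$ and $\{\xi\cdot M^{-1}t,q'\}=2\,\xi\cdot A^{-1}\xi$. $\square$

We can now prove our first main result.

**Theorem 3.** *A closed subspace $V\subset H$ is bi-stable if and only if*
$$V=\pi(z)\,\overline{\{(p\gamma)\circ L:p\in W\}}$$
*for some $z\in\mathbb R^{2d}$, some $L\in GL(d,\mathbb R)$, and some linear space $W$ of polynomials that is closed under the operations (1).*

**Proof.** Shifts and linear changes of variables preserve bi-stability. If $V\ne\{0\}$ is bi-stable, we may therefore assume (6) with $A=I$. Then $V$ reduces the Hermite operator $4\pi^2|t|^2-\Delta$, so it is spanned by eigenfunctions. Hence $V=\overline{W\gamma}$, where $W$ is the space of polynomials $p$ with $p\gamma\in V$.

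By (6), the operators $|t|^2$, $t\cdot\nabla$ and $\Delta$ preserve $W\gamma$. The formulas
$$t\cdot\nabla(p\gamma)=(t\cdot\nabla p-2\pi|t|^2p)\gamma,\qquad (4\pi^2|t|^2-\Delta)(p\gamma)=(4\pi\,t\cdot\nabla p+2\pi d\,p-\Delta p)\gamma \tag{7}$$
show that they also preserve $W$. For $p_1,p_2,p_3\in W$, the function $p_1\overline{p_2}=(p_1\gamma)\overline{(p_2\gamma)}\,e^{2\pi|t|^2}$ is $\Sigma(V)$-measurable. Truncating it and passing to the limit gives $p_1\overline{p_2}\,p_3\gamma\in V$.

Conversely, let $W$ be closed under (1), and put $V=\overline{W\gamma}$. The commutator of $\Delta$ and $|t|^2$ is $4\,t\cdot\nabla+2d$. So, by (7), the Hermite operator preserves each finite-dimensional space $\{p\gamma:p\in W,\ \deg p\le k\}$. These spaces are therefore spanned by Hermite eigenfunctions, and $\mathcal FV=V$.

For $p\in W$, the image of $|p\gamma|^2dt$ under $t\mapsto|t|^2$ has an exponential moment, so polynomials are dense in its $L^2$ space. Hence $\beta(|t|^2)p\gamma\in V$ for every bounded Borel $\beta$. For $f=p\gamma$, this gives $|f|^{2k}f=\gamma^{2k}\cdot|p|^{2k}p\gamma\in V$ for all $k$. Since $f$ is bounded, polynomial approximation gives $\sigma(f)\in V$. By continuity, $\sigma(V)\subset V$. $\square$

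**Remark 1.** Bi-stable spaces are continuous, twisted relatives of Schur rings, which are closed under both pointwise product and convolution; see [19] for the group $\mathbb Z$. If $1\in W$, then the real elements of $W$ form a Laplacian algebra in the sense of Mendes and Radeschi. They proved that such algebras correspond to manifold submetries of the sphere [20,21]. These need not come from group actions [22], so Theorem 3 cannot be reduced to a list of symmetry groups.

## 3. Approximation of Equivariant Maps

### 3.1. A Two-Point Criterion

Call a nonzero bi-stable space $V\subset H^2$ *linked* if none of its nonzero elements has a vanishing component. By Lemma 5, a bi-stable space that is not linked has the form $V_1\oplus V_2$.

**Lemma 6.** *If $V$ is linked, then $\|f_1\|=\|f_2\|$ for all $f\in V$. If it is also centered, then $\det A_1=\det A_2$.*

**Proof.** We may assume that $V$ is centered. By Proposition 2, the function $\mathbb E1_{\{1\}\times\mathbb R^d}$ is a pair of constants. They are equal, because $\{1\}\times\mathbb R^d\notin\Sigma(V)$. Calling their value $c$, we get $\int\varphi_1=c\,(\int\varphi_1+\int\varphi_2)$ for all integrable $\Sigma(V)$-measurable $\varphi$.

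The choice $\varphi=|f|^2$ with $0\ne f\in V$ shows that $0<c<1$ and that $\kappa:=c/(1-c)$ equals $\|f_1\|^2/\|f_2\|^2$. By Plancherel's theorem, $\mathcal FV$ has the same constant $\kappa$. Taking $\varphi=e^{-\pi t\cdot At}$ for $V$ and $\varphi=e^{-\pi\xi\cdot A^{-1}\xi}$ for $\mathcal FV$ gives
$$\kappa^2=\frac{\det A_2}{\det A_1}=\frac{\det A_1}{\det A_2}.$$
Hence $\kappa=1$. $\square$

The next theorem is an analogue of Stone's two-point criterion for lattices of real functions [23]. The point is that $\mathcal N$ is not assumed to be closed under multiplication by any nonconstant scalar function on $K$.

**Theorem 4.** *Let $K$ be a compact metric space, and let $\mathcal N\subset C(K,H)$ be a linear subspace that is closed under composition with $\sigma$ and $\sigma_{\mathcal F}$. Then $F\in C(K,H)$ lies in the uniform closure of $\mathcal N$ if and only if*
$$(F(x),F(y))\in V_{x,y}:=\overline{\{(f(x),f(y)):f\in\mathcal N\}}\qquad\text{for all }x,y\in K.$$

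**Proof.** Only sufficiency needs proof. Fix a probability measure $\mu$ on $K$ and $\varepsilon>0$. The closure $V$ of $\mathcal N$ in $L^2(\mu;H)$ is bi-stable, as is every $V_{x,y}$. Let $\mathcal Z$ be the algebra of Borel sets $Z\subset K$ with $Z\times\mathbb R^d\in\Sigma(V)$.

For $x\in K$, choose $f_x\in\mathcal N$ with $\|F(x)-f_x(x)\|<\varepsilon$, and put $K_x=\{y:\|F(y)-f_x(y)\|\ge\varepsilon\}$. If $y\in K_x$, then the values of $F-f_x$ give an element of $V_{x,y}$ whose components have different norms. By Lemma 6, $V_{x,y}$ contains $(v,0)$ or $(0,v)$ for some $v\ne0$.

In the first case, choose $r$ with $\Phi_rv\ne0$. Then choose $g\in\mathcal N$ with $\Phi_r(g(x))\ne0$ and $\|g(y)\|<r$. By Lemmas 4 and 5, the set $\{x':\Phi_r(g(x'))\ne0\}$ belongs to $\mathcal Z$, contains a neighborhood of $x$, and misses a neighborhood of $y$. In the second case, exchanging $x$ and $y$ and taking the complement gives a set with the same properties.

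Since $K_x$ is compact, a finite intersection of such sets is a neighborhood $Z_x\in\mathcal Z$ of $x$ on which $\|F-f_x\|<\varepsilon$. Finitely many $Z_{x_j}$ cover $K$, and we refine them to a partition into sets $Z_j\in\mathcal Z$ with $Z_j\subset Z_{x_j}$. Then $\sum_j1_{Z_j}f_{x_j}$ lies in $V$ and is within $\varepsilon$ of $F$. Hence $F\in V$, and Lemma 1 applies. $\square$

### 3.2. Subspaces Generated by One or Two Inputs

We now determine the spaces $V_{x,y}$ for our networks under the hypothesis
$$\mathcal D=\mathcal D_4,\qquad\text{or}\qquad \mathcal D=\mathcal D_2\ \text{ and }\ (d=1\text{ or }\Lambda\text{ is discrete}). \tag{8}$$
Quadratic forms enter through a Jordan algebra, as they do for foliations in [24].

**Proposition 4.** *Assume (8). Let $V\subset H^n$ be a nonzero closed subspace that is invariant under $\sigma_U$ for $U\in\mathcal D$ and under $\pi(z)$ for $z\in\Lambda^\circ$.*

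(i) *If $n=1$, then $V=\{f:gf=f\}$ for some $g\in G_\Lambda$.*

(ii) *If $n=2$ and $V$ is linked, then there is $g\in G_\Lambda$ with $f_2=gf_1$ for all $f\in V$.*

**Proof.** In Steps 1–3 we find $g$ in the full group $G_{\mathbb R^{2d}}$. For this purpose we may center $V$. In case (ii), Lemma 6 shows that $V$ is the graph of an isometry $T$ from a closed subspace $V_1$ onto a closed subspace $V_2$.

*Step 1: discrete $\Lambda$.* Let $\Gamma$ be the set of $z$ such that $\bigoplus_\omega c_\omega\pi(z)$ maps $V$ onto itself for some unimodular $c_\omega$. It is a closed subgroup, and it contains $\Lambda^\circ$, also after centering.

Since $t\cdot\xi\in\mathfrak g(V)$, the space $V$ is dilation invariant. So $\Gamma$ and its identity component $\Gamma_0$ are invariant under $\delta_s(a,b)=(sa,b/s)$, $s>0$. For $z\in\Gamma$, the curve $s\mapsto\delta_sz-z$ lies in $\Gamma_0$. The map $\delta_2-I$ is invertible and preserves the linear subspace $\Gamma_0$, so $z\in\Gamma_0$. Thus $\Gamma$ is a linear subspace. As $\Lambda=\Lambda^{\circ\circ}$ contains no line, $\Lambda^\circ$ spans $\mathbb R^{2d}$. Hence $\Gamma=\mathbb R^{2d}$.

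In case (i), this gives $V=H$. In case (ii), it gives $V_1=V_2=H$ and $T\pi(z)=c(z)\pi(z)T$, where $c$ is necessarily a continuous character. Write $c(z)=e^{2\pi i[z_0,z]}$. Then $\pi(z_0)^{-1}T$ commutes with all shifts and is a unimodular scalar.

*Step 2: in the other cases of (8), $\mathfrak g(V)$ contains every quadratic form.* For $d=1$, this follows from (6) and Lemma 6. Let $d\ge2$ and $\mathcal D=\mathcal D_4$. Let $\mathcal J$ be the space of tuples $S$ of real symmetric matrices with $t\cdot St\in\mathfrak g(V)$. It contains $A$. It is closed under the product $SA^{-1}S'+S'A^{-1}S$, because
$$\{t\cdot St,\{t\cdot S't,\xi\cdot A^{-1}\xi\}\}=4\,t\cdot(SA^{-1}S'+S'A^{-1}S)t.$$

For $j=1,2$, the space $e^{\pi it\cdot Q_jt}V$ is bi-stable. Applying Proposition 3 to it and conjugating back, we find an element of $\mathfrak g(V)$ with components
$$(t-a_\omega)\cdot(\xi+Q_jt-b_\omega).$$
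The map $\{\,\cdot\,,t\cdot\xi\}$ preserves $\mathfrak g(V)$ and multiplies $t^\alpha\xi^\beta$ by $|\alpha|-|\beta|$. Projecting onto its eigenvalue $2$ gives $Q_j\in\mathcal J$. By Lemma A1(i), each coordinate projection of $\mathcal J$ is the whole space $\mathrm{Sym}_d$ of symmetric matrices.

In case (ii), $\mathcal J$ contains no $(S,0)$ or $(0,S)$ with $S\ne0$, since otherwise $\{1\}\times\mathbb R^d\in\Sigma(V)$. So $\mathcal J$ is the graph of a linear bijection that respects the products and fixes $Q_1$ and $Q_2$. By Lemma A1(ii), this bijection is the identity. In particular, $A_1=A_2$.

In both cases, $\mathfrak g(V)$ thus contains all constant tuples $t\cdot St$. Two brackets with $\xi\cdot A^{-1}\xi$ give all $\xi\cdot S\xi$. Together, these generate all quadratic forms.

*Step 3.* In the situation of Step 2, we apply (M3). In case (i), it gives $V\in\{H,H^+,H^-\}$, so we may take $g\in\{I,R,-R\}$. In case (ii), $V_1$ is one of these spaces, and $T$ is a unimodular constant $\kappa_\pm$ on each $H^\pm\subset V_1$. Only $V_1=H$ needs further discussion. Take an odd $f$ and an even $h$ in $\mathcal S$ with $f^2\bar h\ne0$. By Lemma 3(i), the pair $(f^2\bar h,\ \kappa_-^2\bar\kappa_+f^2\bar h)$ lies in $V$. Since $f^2\bar h$ is even, $\kappa_-^2=\kappa_+^2$. So $T=\kappa_+I$ or $T=\kappa_+R$.

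*Step 4: $g\in G_\Lambda$.* Return to the original space $V$. Its invariance under $\pi(\Lambda^\circ)$ gives a nonzero $f\in H$ with $g\pi(z)f=\pi(z)gf$ for all $z\in\Lambda^\circ$. If $g=c\pi(z_0)$, this means that $z_0\in\Lambda^{\circ\circ}=\Lambda$. If $g=c\pi(z_0)R$, then $gf$ is an eigenvector of $\pi(2z)$ for every $z\in\Lambda^\circ$. A nonzero shift has no eigenvectors, since its powers tend weakly to zero. Hence $\Lambda^\circ=\{0\}$ and $\Lambda=\mathbb R^{2d}$. $\square$

### 3.3. Reduction to Bounded Width

We combine the accumulation of neurons in a spare channel, as in Kidger and Lyons [25], with the idea of Ben-Or and Cleve [26] of evaluating formulas in registers that are already occupied.

**Proposition 5.** *If $\mathcal D\supset\mathcal D_2$, then every $(\Lambda,\mathcal D)$-network $H^m\to H$ can be approximated uniformly on compact sets by $(\Lambda,\mathcal D)$-networks of width $m+7$.*

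**Proof.** Fix a compact set $K\subset H^m$, and put $T_U(f,g,h)=U^{-1}(Uf\cdot\overline{Ug}\cdot Uh)$. Let $\mathcal P$ be the smallest linear space of maps $K\to\mathcal S$ that contains all $x\mapsto\Phi_rx_j$ and is closed under $\pi(z)$ for $z\in\Lambda^\circ$ and under $T_U$ for $U\in\mathcal D$. By Lemma 4 and (M1), its elements have bounded range in $\mathcal S$ and are continuous into $H$.

We first show that the uniform closure $\overline{\mathcal P}$ contains all networks. It contains the coordinates $x_j$ by Lemma 4(i). Write $\sigma(\zeta)=\beta(|\zeta|^2)\zeta$, and let $f\in\mathcal P$ satisfy $|Uf|\le M$. Choose polynomials $p_k$ that are uniformly bounded on $[0,M^2]$ and converge to $\beta$ on $(0,M^2]$. The maps $U^{-1}(p_k(|Uf|^2)Uf)\in\mathcal P$ converge to $\sigma_Uf$ in every $L^2(\mu;H)$. By Lemma 1 and Lipschitz continuity, $\overline{\mathcal P}$ is closed under $\sigma_U$. So it contains all networks.

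It remains to approximate the elements of $\mathcal P$. We use $m$ input channels, four registers $y_1,\dots,y_4$, and two auxiliary channels. An *instruction* is either a linear layer or the addition of $\tau_U(v)$ to one channel. Here $U\in\mathcal D$, $\tau$ is Lipschitz and phase homogeneous, and $v$ is a linear combination of the other channels. By Lemma 2, an instruction is approximated on compact sets by layers with one extra channel, in which the terms $\sigma_U(s_jv)$ are computed one after another. Instructions are Lipschitz, so the same holds for finite sequences of them.

Call $f\in\mathcal P$ *addable* if the following holds for every $i$ and every bounded set $\mathcal B\subset\mathcal S$. There is a sequence of instructions whose only net effect is to add $f(x)$ to $y_i$, whenever $x\in K$, the registers start in $\mathcal B$, and the auxiliary channels start at zero.

The maps $\Phi_rx_j$ are addable by means of the auxiliary channels. Sums of addable maps are addable. If $f$ is addable and $c\ne0$, then so is $c\pi(z)f$: apply $(c\pi(z))^{-1}$ to $y_i$, add $f$, and apply $c\pi(z)$.

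Now let $f,g,h$ be addable, and suppose that $i=4$. By real trilinearity,
$$T_U(f,g,h)=\sum_{\epsilon\in\{0,1\}^3}(-1)^{3-|\epsilon|}\,T_U(y_1+\epsilon_1f,\ y_2+\epsilon_2g,\ y_3+\epsilon_3h).$$
For each $\epsilon$, we add $\epsilon_1f,\epsilon_2g,\epsilon_3h$ to the first three registers. We then add the signed triple product of these registers to $y_4$, and subtract $\epsilon_1f,\epsilon_2g,\epsilon_3h$ again. All values stay in a bounded subset of $\mathcal S$. By (2), the middle step therefore consists of sixteen instructions, with $\tau$ a multiple of $\min\{|\zeta|,M\}^2\zeta$ for a large $M$.

So every $f\in\mathcal P$ is addable. Starting from zero registers and reading off one of them gives $f$. The total width is $m+4+2+1$. $\square$

### 3.4. The Universal Approximation Theorem

**Theorem 5.** *Let $\Lambda$ be a closed subgroup of $\mathbb R^{2d}$.*

(i) *Assume (8). A map $F:H^m\to H$ is continuous and $G_\Lambda$-equivariant if and only if, for every compact $K\subset H^m$ and every $\varepsilon>0$, there is a $(\Lambda,\mathcal D)$-network $\Psi$ of width $m+7$ with $\sup_{x\in K}\|F(x)-\Psi(x)\|<\varepsilon$.*

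(ii) *Let $\Lambda=\mathbb R^{2d}$. Suppose that $d=1$ and $|\mathcal D|=1$, or that $d\ge2$ and $|\mathcal D|\le3$. Then some continuous $G_\Lambda$-equivariant map $H\to H$ cannot be approximated by $(\Lambda,\mathcal D)$-networks of any width and depth.*

**Proof.** (i) Continuity and equivariance pass to limits that are uniform on compact sets. Conversely, let $F$ be continuous and equivariant. By Proposition 5, it suffices to verify the criterion of Theorem 4 for the linear space $\mathcal N$ of networks of all widths.

Let $V_x$ be the closure of $\{\Psi(x):\Psi\in\mathcal N\}$. We claim that $F(x)\in V_x$. If $x=0$, then $F(x)=0$ because $-I\in G_\Lambda$. Otherwise, Proposition 4(i) shows that $V_x$ is the fixed space of some $g\in G_\Lambda$. It contains every $x_j$, so $gF(x)=F(gx)=F(x)$. This proves the claim.

If $V_{x,y}$ is not linked, then it equals $V_x\oplus V_y$ and contains $(F(x),F(y))$. If it is linked, then Proposition 4(ii) shows that it is the graph over $V_x$ of some $g\in G_\Lambda$. Since it contains every $(x_j,y_j)$, we have $y=gx$. Hence $(F(x),F(y))=(F(x),gF(x))\in V_{x,y}$.

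(ii) Let $d=1$ and $\mathcal D=\{U\}$. Then $U\Psi U^{-1}$ acts pointwise for every network $\Psi$. So $\Psi$ multiplies $U^{-1}1_{[0,1]}$ and $U^{-1}1_{[0,2]}$ by the same scalar, whereas $F(x)=\|x\|^2x$ does not.

Now let $d\ge2$ and $|\mathcal D|\le3$. To a domain $U$ with symplectic matrix $\mathsf S_U$, attach the Lagrangian subspace $\mathsf S_U^{-1}(\{0\}\times\mathbb R^d)$. By Lemma A2, some symplectic involution $\mathsf S\ne\pm I$ preserves all these subspaces. Let $U_0$ be its metaplectic operator. For $U\in\mathcal D$, the operator $UU_0U^{-1}$ belongs to an involution that preserves $\{0\}\times\mathbb R^d$. It therefore has the form $f\mapsto c\,e^{\pi it\cdot Bt}f(Lt)$, with $|c|=1$, $B$ real and $L^2=I$. Such an operator commutes with $\sigma$. Hence $U_0$ commutes with every network.

The maps $F_z(x)=|\langle x,\pi(z)x\rangle|^2x$ are continuous and $G_\Lambda$-equivariant. If $F_z$ commutes with $U_0$, then $|\langle x,\pi(z)x\rangle|=|\langle x,\pi(\mathsf Sz)x\rangle|$ for all $x$. Let $z\to\infty$ along a ray on which $\mathsf Sz\ne\pm z$, and take $x=\gamma+\pi(z)\gamma$. The left side tends to $\|\gamma\|^2$ and the right side tends to $0$. So some $F_z$ cannot be approximated. $\square$

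**Example 1.** Let $d=1$ and $\Lambda=\mathbb R^2$. Theorem 5 applies to the maps $\|x\|^px$ with $p>0$, whose finite versions appear in [10], and to $(x_1,x_2,x_3)\mapsto\langle x_1,x_2\rangle x_3$. It also applies to thresholding of the short-time Fourier transform,
$$x\mapsto\int_{\mathbb R^2}\sigma\big(\langle x,\pi(z)h\rangle\big)\,\pi(z)h\,dz,$$
for every even window $h\in H$, although the approximating networks contain no window.

**Remark 2.** For $\Lambda=\mathbb R^{2d}$, one extra operation removes the reflection symmetry. Fix $0\ne a\in\mathbb R^d$ and put $\Theta f=\min\{|\pi(a,0)f|,1\}\,f$. This map is continuous and commutes with all $c\pi(z)$. It preserves neither $H^+$ nor $H^-$: if $0<|f|\le1$ almost everywhere and $f,\Theta f$ have the same parity, then $|f|$ is $2a$-periodic, which is impossible in $H$. If $\Theta$ is allowed as a layer, the elements $g=c\pi(z)R$ are therefore excluded in Proposition 4. Under (8), the proof of Theorem 5(i) then shows that networks of unrestricted width approximate every continuous map that commutes with all time-frequency shifts.

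### 3.5. Signals of Finite Length

Let $d=m=1$ and $\Lambda=\mathbb R^2$. A $(\Lambda,\mathcal D_2)$-network $\Psi$ has scalar weights. Replacing $\mathcal F$ by the unitary discrete Fourier transform $\mathsf F_N$ therefore gives a network $\Psi_N$ on $\mathbb C^N$. It is $\mathbb Z_N\times\mathbb Z_N$-equivariant in the sense of [10], and each layer costs $O(N\log N)$ operations.

For $x\in\mathbb C^N$, let $E_Nx$ be the step function with value $x_k$ on $N^{-1/2}[k-\frac12,k+\frac12)$ for $-N/2\le k<N/2$, with indices taken modulo $N$. Let $B_N:H\to\mathbb C^N$ take averages over these intervals.

**Corollary 1.** *Let $F:L^2(\mathbb R)\to L^2(\mathbb R)$ be continuous and commute with $R$ and all time-frequency shifts. For every compact $K$ and $\varepsilon>0$, there is one network $\Psi$ of width $8$ such that $\sup_{x\in K}\|F(x)-E_N\Psi_N(B_Nx)\|<\varepsilon$ for all large $N$.*

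**Proof.** Every unimodular constant is a commutator of shifts, so $F$ is $G_{\mathbb R^2}$-equivariant. By Theorem 5, it suffices to show that $E_N\Psi_NB_N\to\Psi$ uniformly on compact sets for each $\Psi$.

We have $B_NE_N=I$ and $E_N\sigma=\sigma E_N$, and $E_NB_N\to I$ strongly. So it is enough to prove that the contractions $E_N\mathsf F_N^{\pm1}B_N$ tend strongly to $\mathcal F^{\pm1}$. For $f\in\mathcal S$, put $(\Pi_Nf)_k=\sum_{j\in\mathbb Z}f((k+jN)/\sqrt N)$. Then $E_N\Pi_Nf\to f$ in $H$, and Poisson summation gives $\mathsf F_N^{\pm1}\Pi_Nf=\Pi_N\mathcal F^{\pm1}f$. The claim follows. $\square$

**Remark 3.** Universality fails for every fixed odd $N\ge3$. The network $\Psi_N$ multiplies all vectors $x$ with $|x_k|=|(\mathsf F_Nx)_k|=1$ by one and the same scalar. The chirp $x_k=e^{2\pi ik^2/N}$ and its complex conjugate are two such vectors. With the cyclic translation $T$ and modulation $M$ of [10], the map $x\mapsto|\langle x,M^2Tx\rangle|^2x$ multiplies them by $N^2$ and $0$, respectively. Yet this map commutes with all shifts and with the reflection.

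## 4. Discussion

We determined the limits of time-frequency shift equivariant networks for every closed subgroup of $\mathbb R^{2d}$. For one input signal, eight channels and four fixed domains suffice in every dimension. For $d=1$, and for lattices in any dimension, time and frequency suffice.

The underlying reason is Theorem 3: a subspace that is stable in both time and frequency must be invariant under a harmonic oscillator. Its proof relies on the analyticity of band-limited functions. This has no counterpart on $\mathbb Z_N$, where flat chirps obstruct universality.

Several questions remain. Our proof gives no rate of approximation and no bound on the depth, and we do not know whether bounded depth suffices when the width is unrestricted. We have not tried to optimize the width $m+7$. Finally, for $d\ge2$ and general $\Lambda$, Theorem 4 characterizes the limits of two-domain networks, but an explicit description would require a finer classification of the spaces $W$ in Theorem 3.

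## Appendix A. Symmetric Matrices and Lagrangian Subspaces

The matrix $J=Q_1^{-1}Q_2$ is a single nilpotent Jordan block of size $d$. The description of Jordan isomorphisms used in part (ii) below is classical [27].

**Lemma A1.** *Let $d\ge2$, and let $A,A_1,A_2$ be positive definite.*

(i) *Suppose that a subspace $\mathcal J\subset\mathrm{Sym}_d$ contains $A,Q_1,Q_2$ and is closed under $SA^{-1}S'+S'A^{-1}S$. Then $\mathcal J=\mathrm{Sym}_d$.*

(ii) *Suppose that a linear bijection $\phi$ of $\mathrm{Sym}_d$ satisfies $\phi(SA_1^{-1}S)=\phi(S)A_2^{-1}\phi(S)$ and fixes $Q_1$ and $Q_2$. Then $\phi$ is the identity.*

**Proof.** (i) After a congruence, which replaces $J$ by a similar matrix, we may assume that $A=I$. Write $S\circ S'=SS'+S'S$. The space $\mathcal J$ is closed under powers, and hence under inverses. It is also closed under
$$SS'S''+S''S'S=\tfrac12\big((S\circ S')\circ S''+S\circ(S'\circ S'')-(S\circ S'')\circ S'\big).$$
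Taking $S=Q_1J^k$, $S'=Q_1^{-1}$ and $S''=Q_2$ shows inductively that all $Q_1J^k$ lie in $\mathcal J$. For $k=d-1$, this gives a matrix $vv^T\in\mathcal J$ with $|v|=1$.

Put $S_y=vy^T+yv^T$ and $Y=\{y:S_y\in\mathcal J\}$, so that $v\in Y$. The identity
$$S_y^2=yy^T+|y|^2vv^T+(v\cdot y)S_y$$
shows that $yy^T\in\mathcal J$ for all $y\in Y$. By polarization, $yy'^T+y'y^T\in\mathcal J$ for $y,y'\in Y$.

Let $S\in\mathcal J$ and $y\in Y$. Then $Sv\in Y$, because $S\circ vv^T=S_{Sv}$. Hence
$$S_{Sy}=S\circ S_y-\big((Sv)y^T+y(Sv)^T\big)\in\mathcal J.$$
So $Y$, and with it $Y^\perp$, is invariant under $\mathcal J$. Both are therefore invariant under $J=Q_1^{-1}Q_2$. A single Jordan block is indecomposable, so $Y=\mathbb R^d$.

(ii) We first show that $\phi(S)=L^TSL$ for some invertible $L$. For this we may assume, after congruences, that $A_1=A_2=I$. Then $\phi$ preserves $\circ$. It maps the diagonal matrix units $E_{jj}$ to $d$ nonzero mutually orthogonal projections, so after an orthogonal conjugation it fixes them. For $j\ne k$, the matrix $E_{jk}+E_{kj}$ is determined up to sign by the relations $E_{jj}\circ S=E_{kk}\circ S=S$ and $S^2=E_{jj}+E_{kk}$. After conjugation by a diagonal sign matrix, $\phi$ also fixes all $E_{1k}+E_{k1}$. These matrices and the $E_{jj}$ generate $\mathrm{Sym}_d$, which proves the assertion.

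In the original coordinates, $L^TQ_jL=Q_j$ for $j=1,2$. So $L$ commutes with $J$ and is a polynomial in $J$. Since $J^TQ_1=Q_1J$, we get $Q_1=L^TQ_1L=Q_1L^2$, so $L^2=I$. As $L$ has only one eigenvalue, $L=\pm I$. $\square$

The last lemma is a special case of the classical normal form for triples of Lagrangian subspaces.

**Lemma A2.** *If $d\ge2$, then any three Lagrangian subspaces $L_1,L_2,L_3\subset\mathbb R^{2d}$ are preserved by a symplectic involution other than $\pm I$.*

**Proof.** Let $\perp$ denote the symplectic complement. It suffices to find a symplectic plane $\Pi$ that meets each $L_j$ in a line. Indeed, $L_j\cap\Pi^\perp=(L_j+\Pi)^\perp$ then has dimension $d-1$. So $L_j$ is preserved by the map that equals $-I$ on $\Pi$ and $I$ on $\Pi^\perp$.

If some $v$ lies in exactly two of the subspaces, choose $v'$ in the third with $[v,v']\ne0$. If all three coincide, choose any $v\in L_1$ and $v'\in\mathbb R^{2d}$ with $[v,v']\ne0$.

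Otherwise, all pairwise intersections equal one space $L_0$, and the images of the $L_j$ in $L_0^\perp/L_0\ne\{0\}$ are pairwise transversal. In suitable symplectic coordinates they are $\{b=0\}$, $\{a=0\}$ and $\{b=Sa\}$, with $S$ symmetric and invertible. Choose $a$ with $a\cdot Sa\ne0$, and lift $(a,0)$ and $(0,Sa)$ to $v\in L_1$ and $v'\in L_2$. Then $v+v'\in L_3$ and $[v,v']\ne0$.

In each case, take $\Pi=\operatorname{span}\{v,v'\}$. $\square$
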